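\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\V}{\mathcal V}
\newcommand{\Was}{\mathcal W}
\newcommand{\law}{\operatorname{law}}
\newcommand{\TV}{\operatorname{TV}}

\title{Unsupervised Deep Learning of Latent Tree Models\\ with Unknown Geometry, in Transport Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hierarchy of hidden variables is hard to learn from scrambled signals, because the dependencies that reveal it may escape all low-order statistics. We give an unsupervised layerwise algorithm for distributions on $[0,1]^d$ generated by a latent tree with at most $K$ states per node. The tree is unknown, and the transition and emission laws are arbitrary. With $\exp((K\log d/\epsilon)^{O(1)})$ samples and operations, the algorithm learns a sampler within transport distance $\epsilon$ for the normalized $\ell^1$ metric. It also learns a code of $(K\log d/\epsilon)^{O(1)}$ bits, from which every $1$-Lipschitz function of the signal is predicted with mean error $\epsilon$. The cost is quasi-polynomial when $K$ and $1/\epsilon$ are polylogarithmic in $d$. This range contains distant distributions whose marginals agree up to order $d^{c/\log\log d}$. The tree itself is not recovered. We prove instead that few of the learned neighborhoods cross any of its edges, at any depth.
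\end{abstract}

\section{Introduction}

Chen, Cheng and Mallat \cite{CCM} proposed to classify signals on an unknown graph without estimating the graph. Their Haar scattering network groups dependent coordinates, summarizes each group, and iterates on the summaries. Labels are used only at the end. The network is a contraction, and its pairings are consistent under suitable assumptions on the data \cite{CCM2}. These properties do not show that it keeps the information that a classifier needs. We ask whether a cascade learned without labels and without geometry can provably keep this information, for all stable tasks at once.

Latent tree models are a natural setting for this question. They include hidden Markov chains, phylogenies and hierarchical generative models. Two-state models can be learned in polynomial time \cite{CGG,CDDK}. With more states, efficient algorithms assume non-degeneracy conditions, such as nonsingular transition matrices \cite{MR,HKZ,Choi}. Mossel and Roch \cite{MR} showed that, without such conditions, fitting a model in total variation is as hard as learning parities with noise. Stronger access to the data \cite{KKMZ} or a weaker goal, such as average prediction of the next symbol \cite{SKLV}, can avoid this obstruction for sequences whose order is known. Guarantees for deep algorithms have been obtained on specific hierarchical models \cite{Mossel,RDKL,KFW}. We know of no earlier subexponential algorithm that learns arbitrary $K$-state models on an unknown tree from samples alone.

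We give such an algorithm for the transport distance. This distance is dual to the Lipschitz stability required of scattering representations. The algorithm is quasi-polynomial when the number of states and the inverse accuracy are polylogarithmic. The tree may be unbalanced or unidentifiable, and the transitions may be singular or deterministic.

Section \ref{sec:enc} defines the model and a notion of faithful layer, whose errors add along a cascade. Section \ref{sec:learn} gives the algorithm. The main difficulty is that a wrong grouping ties together distant parts of the tree, so that the next layer is no longer a tree model. We merge coefficients only when their dependence cannot be explained by other coefficients. Each edge of the tree carries a bounded amount of information, so few such merges can cross it. Coefficients whose dependence is explained by others are subsampled instead. Section \ref{sec:ex} gives examples, including one on which all methods based on low-order marginals fail.

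Several ingredients come from earlier work. Alternating between grouping and summarizing is the strategy of \cite{CCM} and of phylogenetic reconstruction \cite{Mossel}. Summarizing a group by its information about its environment appears in \cite{KR}. Entropy bounds are turned into transport bounds with Marton's coupling \cite{Marton}, in the spirit of Austin's decompositions into concentrated measures \cite{Austin}. Our decoder adapts a minimax argument of Bousquet, Kane and Moran \cite{BKM}, combined with Maurey's sampling argument \cite{Pisier}.

\section{Deep Encoders on an Unknown Tree}\label{sec:enc}

\subsection{Multiresolutions of Low Rank}

A signal $x\in[0,1]^d$ is indexed by $V=\{1,\dots,d\}$, with $d\ge2$, and has law $\mu$. Signals are compared with
\[
\rho(x,x')=\frac1d\sum_{v\in V}|x(v)-x'(v)| .
\]
The transport distance $\Was$ between two laws on a metric space is the least expected distance over their couplings.

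A \emph{multiresolution} $\V$ is the family of leaf sets of the subtrees of a rooted binary tree with leaves $V$. The multiresolutions of \cite{CCM} correspond to balanced trees. We say that $\mu$ has \emph{rank at most $K$ on $\V$} if the following holds for each $E\in\V$. Whenever $u$ and $v$ are finite-valued functions of $x_E$ and $x_{V\setminus E}$ respectively, the matrix $\PP(u=i,v=j)$ has rank at most $K$.

This is our only assumption. It holds if $x_E$ and $x_{V\setminus E}$ are independent given a variable with $K$ values. It therefore holds for every latent tree model with at most $K$ states per node, since nodes of high degree can be split by copying their state.

\subsection{Faithful Layers}

A \emph{layer} is a family $z=(z_i)$ of finite-valued \emph{coefficients}. Each $z_i$ is a function of the restriction of $x$ to a \emph{support} $V_i\subset V$, and has a weight $w_i>0$. The supports are disjoint. The values of a layer are compared with the distance $\sum_i w_i\,1_{z_i\ne z_i'}$.

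Let $z$ be a layer or the signal itself, and let $z'$ be a layer computed from $z$. A \emph{decoder} $D$ is a Markov kernel from the values of $z'$ to those of $z$. It is \emph{$\alpha$-faithful} if
\begin{equation}\label{faith}
\E_y\,\Was\big(\law(z\mid y),D\nu_y\big)\le \E_y\,\Was\big(\law(z'\mid y),\nu_y\big)+\alpha
\end{equation}
for every label $y=y(x)\in\{-1,1\}$ and all laws $\nu_{-1},\nu_1$ on the values of $z'$. The factor in front of the distance on the right is exactly $1$. Hence a composition of $\alpha_j$-faithful decoders is $(\sum_j\alpha_j)$-faithful.

One faithful code serves all Lipschitz functions. We write $Df(c)$ for the mean of $f$ under the law decoded from the value $c$.

\begin{proposition}\label{suff}
Let $\Phi x$ be a layer with an $\alpha$-faithful decoder $D$ to $x$. Then $\Was(\mu,D\law(\Phi x))\le\alpha$. Moreover, every $f$ which is $1$-Lipschitz for $\rho$ satisfies
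\[
\E\,|f(x)-Df(\Phi x)|\le\alpha .
\]
If $f$ is $1$-Lipschitz for $d^{-1/2}\|\cdot\|_2$, the same holds with $\sqrt\alpha$ in place of $\alpha$.
\end{proposition}

\begin{proof}
Take $\nu_y=\law(\Phi x\mid y)$ in (\ref{faith}). A constant label gives the first claim. Now let $y$ be the sign of $f(x)-Df(\Phi x)$. There is a variable $\tilde x$ with law $D\nu_y$ given $y$, such that $\E\rho(x,\tilde x)\le\alpha$. Then
\[
\E|f(x)-Df(\Phi x)|=\E\big[y\,(f(x)-f(\tilde x))\big]\le\alpha .
\]
The last claim follows from $d^{-1/2}\|x-\tilde x\|_2\le\rho(x,\tilde x)^{1/2}$.
\end{proof}

By \cite[Theorem 2.1]{CCM}, the last claim applies to every $1$-Lipschitz function of a normalized Haar scattering $(2^Jd)^{-1/2}S_Jx$, whatever pairings define it.

\section{Learning}\label{sec:learn}

\subsection{Unsupervised Learning of Multiscale Neighborhoods}

Our main result is that a faithful code can be learned with no knowledge of the tree. Throughout, $C$ and $c$ denote positive absolute constants, and logarithms are natural unless a base is shown.

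\begin{theorem}\label{main}
Let $K\ge2$ and $0<\epsilon\le1/2$. Suppose that $\mu$ has rank at most $K$ on some multiresolution. There is a randomized algorithm which is given only $K$, $\epsilon$ and independent samples of $\mu$, and uses
\[
\exp\big((K\log d/\epsilon)^{C}\big)
\]
samples and operations. It outputs an encoder $\Phi$ with $(K\log d/\epsilon)^C$ output bits, a decoder $D$, and a law $\pi$ on the codes. They can be evaluated or sampled within the same time bound. With probability at least $1-\epsilon$, the decoder is $\epsilon$-faithful, and
\[
\Was(\mu,D\pi)\le\epsilon,\qquad \sup_{f}\ \E\,|f(x)-Df(\Phi x)|\le\epsilon ,
\]
where $f$ ranges over all functions which are $1$-Lipschitz for $\rho$.
\end{theorem}

We first describe an ideal algorithm, which has access to the exact joint law of any small set of coefficients. Appendix D replaces these laws by empirical frequencies. Fix a large constant $C_0$ and set
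\begin{gather*}
\lambda=\lceil C_0K\log d/\epsilon^2\rceil,\qquad A=\lfloor e^{\lambda^3}\rfloor,\qquad \eta=\lambda^{-16},\\
s=\lambda^{43},\qquad M=\lambda^{87},\qquad k_0=\lambda^{104},\qquad k=\lambda^{222}.
\end{gather*}
The exponents are not optimized. Every coefficient will take at most $A$ values.

The weight of a set $S$ of coefficients is written $w(S)$. Inside an entropy $H$ or a mutual information $I$, the letter $S$ stands for the random vector $z_S$. To decide whether a quantity \emph{exceeds} $\theta$, the algorithm compares it with an independent uniform threshold in $[\theta,2\theta]$. A positive answer implies that the quantity is larger than $\theta$. A negative answer implies that it is at most $2\theta$.

The first layer rounds each $x(v)$ to a multiple of $1/\lambda$, with weight $w=1/d$. Suppose that the current layer has weights in $[w/(2\lambda^7),w]$. If $w>\lambda^{-80}$, the algorithm stops and this layer is $\Phi x$. Otherwise it sets
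\[
\tau=\lambda^{54}w,\qquad W=\lambda^{61}w,\qquad U=\lambda^{79}w,
\]
and computes the next layer in six steps.

\begin{enumerate}
\item \textbf{Blocks.} While the unassigned coefficients weigh at least $2U$, search among them for disjoint sets $S$ and $X$ with $U/2\le w(S)\le2U$ and $|X|\le s$. Require that $I(S;T)$ does not exceed $K$ for any set $T$ of at most $k$ unassigned coefficients outside $S\cup X$. Make $S$ a \emph{block} and discard $X$. The coefficients still unassigned are said to be \emph{later} than $S$. When the loop ends, discard what is left.

\item \textbf{Cells.} In each block, try every family of at most $7\lambda^{18}$ disjoint nonempty subsets, called \emph{cells}. Each cell must weigh at most $2W$. The coefficients left out must weigh at most $U/\lambda$, and are discarded. The \emph{context} $C_B$ of a cell $B$ is the union of the other cells of its block. Retain the first family for which no $I(B;C_B)$ exceeds $K$ and Steps 3--5 succeed.

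\item \textbf{Cleaning.} Apply the following rules, updating cells and contexts, until neither applies.
\begin{enumerate}
\item If $I(B;X\mid C_B\setminus X)$ exceeds $\eta$ for some $X\subset C_B$ with $|X|\le s$, discard $X$.
\item If $I(B;T\mid C_B)$ exceeds $\eta$ for some set $T$ of at most $k_0$ later coefficients, discard $B$.
\end{enumerate}

\item \textbf{Pieces.} Start with each cell $B$ as a single \emph{piece}. Split a piece into nonempty parts $P'$ and $P''$ whenever $I(P';P''\mid C_B)$ does not exceed $8\eta$. Continue until no split is possible.

\item \textbf{Tables.} To \emph{summarize} a variable $u$ relative to $v$, put in one class the values of $u$ whose probability does not exceed $e^{-\lambda}A^{-M}$. Scan the other values. A value becomes the center of a new class if its law $\law(v\mid u)$ is at a total variation distance exceeding $e^{-\lambda}$ from that of every earlier center. Otherwise it joins a center for which the test was negative. The summary is the class of $u$.

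For each cell $B$, let $a_B$ summarize $z_{C_B}$ relative to $z_B$. For each piece $P\subset B$, let $\phi_P$ summarize $z_P$ relative to $z_{C_B}$. This step succeeds if all summaries take at most $A$ values.

\item \textbf{Subsampling.} A piece is \emph{heavy} if $w(P)\ge\tau$, and \emph{light} otherwise. Keep every heavy piece with its weight. Keep each light piece independently with probability $w(P)/\tau$, and give it weight $\tau$. Abort if the weight of some cell increases by more than $W/\lambda$. The next layer consists of the $\phi_P$ of the kept pieces. The support of $\phi_P$ is the union of the supports in $P$.
\end{enumerate}

The new weights lie in $[\tau,2W]$, so the algorithm continues with $w$ replaced by $2W$. It computes at most $\log_2d$ new layers. A block has at most $4\lambda^{86}\le M$ coefficients, and all searches are exhaustive.

We say that a coefficient \emph{crosses} $E\in\V$ if its support meets both $E$ and $V\setminus E$. The \emph{congestion} of a layer is the largest number of its coefficients that cross a single $E\in\V$. A layer is \emph{regular} if its total weight is at most $2$ and its congestion is at most $s$. Appendix A shows that all searches succeed on a regular layer.

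The next proposition replaces the recovery of the tree. It shows that congestion grows additively with depth, so that it stays below $s$. It is proved in Appendix B.

\begin{proposition}\label{cong}
If the current layer is regular and Step 6 does not abort, then the congestion increases by at most $\lambda^{42}$.
\end{proposition}

Each layer can also be inverted up to a small transport error, as Appendix C shows.

\begin{proposition}\label{dec}
If the current layer is regular, then the next layer has an $\alpha$-faithful decoder, where $\alpha$ depends on the coins of Step 6 and satisfies $\E[\alpha\,1_{\mathrm{no\ abort}}]\le C/\lambda$. This decoder is computed from the laws of the blocks with $\exp(\lambda^{C})$ operations.
\end{proposition}

Appendix D derives Theorem \ref{main} from these two propositions.

\subsection{Supervised Classification}

Any classification problem with a margin can be solved from the unsupervised code.

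\begin{corollary}
Suppose that the conclusion of Theorem \ref{main} holds. Let $Y\in\{0,1\}$ be a label. Suppose that $\PP(x\notin\Omega_Y)\le\beta$ for two nonempty sets $\Omega_0,\Omega_1$ at $\rho$-distance at least $\delta$. Then some function of $\Phi x$ predicts $Y$ with error probability at most $\beta+2\epsilon/\delta$.
\end{corollary}

\begin{proof}
Let $f(x)=\min(\delta,\rho(x,\Omega_0))$, and predict $1$ when $Df(\Phi x)>\delta/2$. An error with $x\in\Omega_Y$ requires $|f(x)-Df(\Phi x)|\ge\delta/2$. Markov's inequality concludes.
\end{proof}

If the code has $m$ bits, a majority vote within each code value is an empirical risk minimizer over $2^{2^m}$ classifiers. It reaches this error, up to an additional $\epsilon$ in expectation, with $O(2^m/\epsilon^2)$ labeled examples.

\section{Examples}\label{sec:ex}

\subsection{Scrambled Graphical Models}

Theorem \ref{main} applies to any $K$-state hidden Markov chain observed after a fixed unknown permutation of time. The transitions may vary with time, and the chain need not mix. It also applies to any $K$-state phylogenetic model of unknown topology. This includes the singular models that encode noisy parities in \cite{MR}. There is no conflict with their hardness result, because a parity is repaired by changing one coordinate.

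More generally, consider a Markov random field with $q$ states on an unknown graph of treewidth $t$, of which any $d$ variables are observed. Take a binary tree decomposition, and attach each observed variable as a leaf to a bag that contains it. The two sides of an edge are independent given one bag. The rank is thus at most $q^{t+1}$, and learning is quasi-polynomial for fixed $q$, $t$ and $\epsilon$.

\subsection{Signals with Identical Low-Order Statistics}

The following variant of Mossel's Reed--Solomon construction \cite{Mossel01} shows that low-order marginals cannot replace the deep coefficients. This remains true when the tree is known.

\begin{proposition}
For infinitely many $d$, there are laws $\mu_0$ and $\mu_1$ on $\{0,1\}^d$ with the following properties. They have rank at most $(\log_2d)^2$ on a common multiresolution. Their supports are at $\rho$-distance at least $1/4$. Their marginals agree on every set of at most $d^{c/\log\log d}$ coordinates.
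\end{proposition}

\begin{proof}
Let $q\ge4$ be a power of $2$, and consider the $q$-ary tree of depth $L=q/2$. A node labeled $u\in\mathbb F_q$ draws a uniform $b\in\mathbb F_q$ and gives the label $b+iu$ to its child $i\in\mathbb F_q$. Each label at depth $L$ is written as a binary Hadamard codeword of length $q$, so $d=q^{L+1}$. Let $\mu_u$ be the law of the signal when the root is labeled $u$. This is a latent tree model with $q^2\le(\log_2d)^2$ states $(b,u)$.

Two distinct labels produce distinct labels on at least $q-1$ children, whatever the values of $b$. The supports of $\mu_0$ and $\mu_1$ are thus at distance at least $\frac12(1-1/q)^{L}\ge\frac14$.

We show by induction on $L$ that the law of fewer than $2^L$ coordinates does not depend on $u$. At most one child of the root lies above $2^{L-1}$ or more of them, and its label is uniform. The coordinates below each other child have a law that does not depend on its label. Conditional independence of the subtrees completes the induction. Finally, $2^L=d^{\Theta(1/\log\log d)}$.
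\end{proof}

\section{Conclusion}

For latent tree models with polylogarithmically many states, an unknown geometry and degenerate parameters do not prevent quasi-polynomial learning in transport distance. A greedy unsupervised cascade gives both a generative model and a short code sufficient for all Lipschitz tasks. For this class, it confirms the idea of \cite{CCM} that learned multiscale neighborhoods can replace the graph.

The cascade uses learned tables in place of Haar sums and differences, and its exponents are far too large for practical use. The exponent is polynomial in $K$, and we do not know whether $\log K$ suffices on an unknown tree. General random fields on image grids have large rank and are not covered.

\appendix
\section*{Appendix}

In Appendices A--C the current layer is regular and $U\le1/\lambda$. The number $N$ of blocks is at most $4/U$, so there are at most $28/W$ cells. We also use $K\le\lambda/C_0$.

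\section{Blocks and Cells}

\begin{lemma}\label{rank}
Let $E$ be a member of $\V$, or a difference $E_1\setminus E_2$ of nested members. Let $u$ and $v$ be functions of the rounded signal on $E$ and on $V\setminus E$. Then their joint law has rank at most $K^2$, and $I(u;v)\le K$.
\end{lemma}

\begin{proof}
For a difference, view the law of the rounded signal as a tensor with three indices, given by the values on $E_2$, $V\setminus E_1$ and $E$. Its first two flattenings have rank at most $K$, so the third has rank at most $K^2$. Passing to functions does not increase the rank.

Let $p$ be the joint law of $(u,v)$. The matrix $p(i,j)/\sqrt{p(i)p(j)}$ represents a conditional expectation, so its singular values are at most $1$. By Jensen's inequality,
\[
I(u;v)\le\log\sum_{i,j}\frac{p(i,j)^2}{p(i)p(j)}\le\log K^2\le K. \qedhere
\]
\end{proof}

We use the following \emph{peeling} procedure with a threshold $t$ larger than all weights. Place each coefficient at one vertex of its support. If the total weight is at least $2t$, take a minimal $E\in\V$ that carries weight at least $t$. Its children carry less than $t$, so $E$ carries less than $2t$. Remove the coefficients placed in $E$ as one group, and repeat. The remainder, of weight less than $2t$, is the last group.

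\begin{lemma}\label{succ}
The searches of Steps 1 and 2 succeed. The total weight discarded in Steps 1--3 is at most $C/\lambda$.
\end{lemma}

\begin{proof}
\emph{Blocks.} Peel one set $E$ from the unassigned coefficients, with $t=U$. Let $X$ be those that cross $E$, and $S$ those supported in $E$. Then $|X|\le s$ and $U-sw\le w(S)\le2U$. All other unassigned coefficients are supported outside $E$. By Lemma \ref{rank}, the pair $(S,X)$ passes every test.

\emph{Cells.} Peel any given block with $t=W$. This uses at most $2\lambda^{18}$ sets. Let $\mathcal Q$ consist of these sets, of $V$, and of both children of every member of $\V$ whose two children each contain a peeled set. Then $|\mathcal Q|\le7\lambda^{18}$. The \emph{region} of $E\in\mathcal Q$ is $E$ minus the smaller members of $\mathcal Q$ that it contains. The regions refine the peeled groups, so each carries weight less than $2W$.

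Consider two distinct maximal members of $\mathcal Q$ strictly inside $E$. Both children of their lowest common ancestor belong to $\mathcal Q$, so these two members are siblings. Every region thus has the form considered in Lemma \ref{rank}.

Take as cells the sets of coefficients supported within one region. A coefficient left out crosses a member of $\mathcal Q$, so the weight left out is at most $7\lambda^{18}sw\le U/\lambda$. By Lemma \ref{rank}, $I(B;C_B)\le K$, and every pair $(u,v)$ in Step 5 has rank at most $K^2$. The laws attached to the centers are then $e^{-\lambda}$-separated probability vectors in a space of dimension at most $K^2$. By volume comparison, there are at most $(1+e^{\lambda})^{K^2}\le A-1$ of them. This family is therefore acceptable.

\emph{Discards.} Consider the family actually retained in a block $S$. The sum $\sum_BI(B;C_B)$ is initially at most $14K\lambda^{18}$. No discard increases it, and Rule 3(a) decreases it by more than $\eta$. This rule thus discards a weight of at most $14K\lambda^{18}sw/\eta\le U/\lambda$.

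Suppose that Rule 3(b) is applied $2K/\eta$ times, and let $T^*$ be the union of the sets $T$ used. Then $|T^*|\le k$, so $I(S;T^*)\le2K$ by Step 1. Let $S'$ be the current union of the cells. No discard increases $I(S';T^*)$, and each of these applications decreases it by $I(B;T^*\mid C_B)>\eta$. This is a contradiction. Rule 3(b) thus discards a weight of at most $4KW/\eta\le U/\lambda$.

Each block accounts for a discarded weight of at most $4U/\lambda$, and the remainder in Step 1 weighs less than $2U$. The total is at most $18/\lambda$.
\end{proof}

From now on, blocks and cells are taken after cleaning. The blocks are $S_1,\dots,S_N$, in their order of extraction. Step 1 tests only $k$ coefficients at a time. The next lemma shows that the dependence which it misses is small on average.

\begin{lemma}\label{tc}
$\Gamma:=\sum_iH(S_i)-H(S_1,\dots,S_N)\le\lambda N$.
\end{lemma}

\begin{proof}
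Give unit weights to the coefficients of the blocks, of which there are at most $NM$. Peel them with $t=\lambda^{47}M$ into groups $G_1,G_2,\dots$. At most $s$ coefficients cross each peeled set, so $I(G_j;G_{>j})\le K+s\log A\le\lambda^{47}$. At most $NM/t$ sets are peeled, and hence
\[
\sum_jH(G_j)\le H(S_1,\dots,S_N)+N .
\]
Let $T_i$ consist of the coefficients of $S_{>i}$ that lie in a group meeting $S_i$. Then $|T_i|\le2tM\le k$, so $I(S_i;T_i)\le2K$. Moreover,
\[
\sum_iH(S_i\mid T_i)\le\sum_j\sum_iH(S_i\cap G_j\mid S_{>i}\cap G_j)=\sum_jH(G_j).
\]
It follows that $\Gamma\le(2K+1)N\le\lambda N$.
\end{proof}

By data processing, $\Gamma$ does not increase when the blocks are replaced by subsets of themselves.

\begin{lemma}\label{loc}
For every cell $B$ and all distinct pieces $P,P_1,\dots,P_j$ of $B$,
\begin{gather}
I(B;C_B\mid a_B)\le\eta,\qquad I(P;C_B\mid\phi_P)\le\eta,\label{tab}\\
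H(P\mid C_B)+\sum_{i=1}^jH(P_i\mid C_B)\le H(P,P_1,\dots,P_j\mid C_B)+16\eta j.\label{split}
\end{gather}
\end{lemma}

\begin{proof}
Let $\phi$ summarize $u$ relative to $v$. The class of rare values has probability at most $2e^{-\lambda}$. In every other class, the laws $\law(v\mid u)$ are within $4e^{-\lambda}$ of each other. Thus
\[
\E\,\TV\big(\law(v\mid u),\law(v\mid\phi)\big)\le6e^{-\lambda}.
\]
Two laws on $A^M$ points at distance $t$ have entropies within $tM\log A+h(t)$, where $h$ is the binary entropy. By concavity, $I(u;v\mid\phi)\le\eta$ when $C_0$ is large. This proves (\ref{tab}).

For (\ref{split}), restrict the successive splits of Step 4 to the $j+1$ chosen pieces. Exactly $j$ splits have chosen pieces on both sides. Each contributes a conditional mutual information of at most $16\eta$.
\end{proof}

\section{Proof of Proposition \ref{cong}}

Fix $E\in\V$. Call a coefficient \emph{left} if it is supported in $E$, and \emph{right} if it is supported outside $E$. A new coefficient can cross $E$ for two reasons. Its piece may contain a coefficient that already crosses $E$. Since the pieces are disjoint, this does not increase the count. Otherwise its piece $P$ is the union of a nonempty left part $P_L$ and a nonempty right part $P_R$. We then call $P$ \emph{fresh}.

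We claim that fewer than $q=K/\eta$ blocks contain a fresh piece. Suppose that $q$ blocks do, and number them $1,\dots,q$ in their order of extraction. Let $L_j$ and $R_j$ be the left and right coefficients of the $j$th one. Set $T_j=L_{>j}\cup R_{>j}$, so that $|T_j|\le qM\le k_0$.

Let $P\subset B$ be a fresh piece of the $j$th block. Let $X$ be the set of coefficients of $C_B$ that cross $E$, so that $|X|\le s$. Since Steps 3 and 4 have terminated,
\[
I(P_L;P_R\mid C_B)>8\eta,\qquad I(B;T_j\mid C_B)\le2\eta,\qquad I(B;X\mid C_B\setminus X)\le2\eta .
\]
The last two bounds give
\[
I(B;X\mid C_B\setminus X,T_j)\le I(B;X,T_j\mid C_B\setminus X)\le4\eta .
\]
For any variables $u,v,Z,Z'$, the chain rule gives
\[
\big|I(u;v\mid Z,Z')-I(u;v\mid Z)\big|=\big|I(u;Z'\mid v,Z)-I(u;Z'\mid Z)\big|\le I(u,v;Z'\mid Z).
\]
We use this inequality first to add $T_j$ to the conditioning, and then to remove $X$ from it. We obtain
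\[
I(P_L;P_R\mid C_B\setminus X,T_j)>8\eta-2\eta-4\eta=2\eta .
\]
Every coefficient of $C_B\setminus X$ belongs to $L_j$ or to $R_j$. The chain rule then gives $I(L_j;R_j\mid T_j)>2\eta$, and therefore
\[
I(L_1,\dots,L_q;R_1,\dots,R_q)\ge\sum_{j=1}^qI(L_j;R_j\mid T_j)>2K .
\]
This contradicts Lemma \ref{rank}, and proves the claim.

If Step 6 does not abort, each cell keeps at most $3W/\tau=3\lambda^7$ pieces. Each block thus keeps at most $21\lambda^{25}$. The number of kept fresh pieces is at most $21\lambda^{25}K/\eta\le\lambda^{42}$. \qed

\section{Proof of Proposition \ref{dec}}

The passage to the next layer has three stages: discarding, subsampling the pieces, and replacing each kept $z_P$ by $\phi_P$. We give a faithful decoder for each stage. For the first, we fill the discarded coefficients with arbitrary values. This is $C/\lambda$-faithful by Lemma \ref{succ}. The other two stages use Marton's coupling.

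\begin{lemma}\label{marton}
Let $u_1,\dots,u_n,Y$ be finite-valued, and let $b_i$ be functions of $Y$. Set
\[
\delta_i=H(u_i\mid b_i)-H(u_i\mid Y,u_{<i}).
\]
There are variables $\tilde u_i$ which, given $Y$, are independent with laws $\law(u_i\mid b_i)$, and which satisfy $\PP(u_i\ne\tilde u_i)\le\sqrt{\delta_i}$.
\end{lemma}

\begin{proof}
Given $(Y,u_{<i})$, couple $u_i$ maximally with a variable $\tilde u_i$ of law $\law(u_i\mid b_i)$, using fresh randomness. Then $\tilde u_i$ has this law given $(Y,u_{<i},\tilde u_{<i})$. The mean relative entropy of $\law(u_i\mid Y,u_{<i})$ with respect to it is $\delta_i$. The inequalities of Pinsker and Jensen conclude.
\end{proof}

\subsection{Undoing the Subsampling}

For a piece $P\subset B$, write $\theta_{P,a}=\law(z_P\mid a_B=a)$. Let $\mathbf a=(a_B)_B$, and let $z_{\rm h}$ be the values of the heavy pieces. We first show that the light pieces are nearly independent given these variables.

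\begin{lemma}\label{light}
Let $y\in\{-1,1\}$ be any label. There are variables $\tilde z_P$, for the light pieces, which given $(y,\mathbf a,z_{\rm h})$ are independent with laws $\theta_{P,a_B}$, and which satisfy
\[
\sum_{P\ \mathrm{light}}w(P)\,\PP(z_P\ne\tilde z_P)\le C/\lambda .
\]
\end{lemma}

\begin{proof}
Let $Y=(y,\mathbf a)$, so that $H(Y)\le1+7\lambda^{21}N$. Order all pieces by decreasing weight, and set
\[
\delta_P=H(P\mid a_B)-H(P\mid Y,\text{earlier pieces})\ge0 .
\]
Let $\mathcal P_t$ be the set of pieces of weight at least $t$, and let $Z_t$ be their union. By Lemmas \ref{tc} and \ref{loc},
\begin{align*}
H(Z_t)&\ge\sum_iH(Z_t\cap S_i)-\Gamma\ \ge\ \sum_BH(Z_t\cap B\mid C_B)-\Gamma\\
&\ge\sum_{P\in\mathcal P_t}H(P\mid a_B)-17\eta|\mathcal P_t|-\Gamma .
\end{align*}
Since $\mathcal P_t$ is an initial segment of the order,
\[
\sum_{P\in\mathcal P_t}\delta_P=\sum_{P\in\mathcal P_t}H(P\mid a_B)-H(Z_t\mid Y)\le17\eta|\mathcal P_t|+\Gamma+H(Y).
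\]
We integrate over $0<t<\tau$. As $\int_0^\infty|\mathcal P_t|\,dt\le2$ and $\tau/U=\lambda^{-25}$, we get
\[
\sum_{P\ \mathrm{light}}w(P)\,\delta_P\le34\eta+\tau\big(\Gamma+H(Y)\big)\le C\lambda^{-4}.
\]
Apply Lemma \ref{marton} to the light pieces, with side information $(Y,z_{\rm h})$, and use the Cauchy--Schwarz inequality.
\end{proof}

The decoder does not see $a_B$, and an estimate of $a_B$ could amplify the errors of deeper layers. We instead choose an output that is adequate for all values of $a_B$ at once.

Fix a cell $B$. Sums over $P$ now run over its light pieces. A \emph{test} is a family $f=(f_P)$ of functions of the values of these pieces, with $|f_P|\le1$ and $\max f_P-\min f_P\le1$. Given a set $\mathcal F$ of tests and values $\zeta$ for the kept light pieces, define
\[
\Delta_B(a,\zeta)=\max_{f\in\mathcal F}\Big|\sum_Pw(P)\,\theta_{P,a}(f_P)-\tau\sum_{P\ \mathrm{kept}}f_P(\zeta_P)\Big| .
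\]
This function of $\zeta$ is $1$-Lipschitz for the new weights.

\begin{lemma}\label{minimax}
There is a set $\mathcal F$ of at most $\lambda^2A^{\lambda^2}$ tests, depending only on the laws $\theta_{P,a}$, with the following property. For every set of kept pieces and every $\zeta$, there are laws $q_P(\zeta)$ such that, for all $a$,
\begin{equation}\label{mm}
\sum_Pw(P)\TV\big(q_P(\zeta),\theta_{P,a}\big)\le\Delta_B(a,\zeta)+2W/\lambda .
\end{equation}
\end{lemma}

\begin{proof}
Let $r=\lambda^2$. For each $r$-tuple $b$ of values of $a_B$, let $q_P^b$ attain the minimum
\[
m_P(b)=\min_q\frac1r\sum_{j=1}^r\TV(q,\theta_{P,b_j}).
\]
By linear programming duality, there are functions $g_j$ with values in $[0,1]$ such that
\[
m_P(b)=\frac1r\sum_j\theta_{P,b_j}(g_j)-\kappa,\qquad\text{where }\kappa=\max\frac1r\sum_jg_j .
\]
Set $f_P^{b,j}=g_j-\kappa$, and let $\mathcal F$ consist of all tests $f^{b,j}$. Since $\sum_jf_P^{b,j}\le0$ pointwise,
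\begin{equation}\label{dual}
\sum_Pw(P)\,m_P(b)\le\frac1r\sum_j\Delta_B(b_j,\zeta).
\end{equation}

Let $\sigma$ be any law on the values of $a_B$, and draw $b_1,\dots,b_r$ independently from $\sigma$. For a law $p$, let $\chi_p$ be the indicator of $\{(i,t):0<t<p(i)\}$. It is a unit vector of $L^2$, and $\TV(p,p')=1-\langle\chi_p,\chi_{p'}\rangle$. The average of the $\chi_{\theta_{P,b_j}}$ is at mean distance at most $r^{-1/2}$ from its expectation. Hence
\[
\E_b\sum_a\sigma(a)\TV(q_P^b,\theta_{P,a})\le\E_b\,m_P(b)+1/\lambda .
\]
Together with (\ref{dual}) and $w(B)\le2W$, this shows that some family $q=(q_P)$ satisfies
\[
\sum_a\sigma(a)\Big(\sum_Pw(P)\TV(q_P,\theta_{P,a})-\Delta_B(a,\zeta)\Big)\le2W/\lambda .
\]
The left side is convex in $q$ and linear in $\sigma$. The minimax theorem gives one $q$ that works for all $\sigma$.
\end{proof}

The tests and the laws $q_P(\zeta)$ are computed by $\exp(\lambda^C)$ linear programs of size $\exp(\lambda^C)$. The decoder copies the heavy pieces, and draws all light pieces independently from the $q_P(\zeta)$.

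We now verify (\ref{faith}). Given $y$, couple the true subsampled values $(z_{\rm h},\zeta)$ optimally with values $(z'_{\rm h},\zeta')$ of law $\nu_y$. Add $\mathbf a$ to this coupling according to its law given $(y,z_{\rm h},\zeta)$. For each light piece, independently, couple $\theta_{P,a_B}$ and $q_P(\zeta')$ maximally. By (\ref{mm}) and the Lipschitz property of $\Delta_B$, the expected distance between the two outputs is at most
\[
\E_y\Was\big(\law(z_{\rm h},\zeta\mid y),\nu_y\big)+\sum_B\big(\E\,\Delta_B(a_B,\zeta)+2W/\lambda\big).
\]
Given $y$, the first output has the law of $(z_{\rm h},\tilde z)$ in Lemma \ref{light}. The decoder is therefore $\alpha$-faithful with
\[
\alpha=C/\lambda+\sum_B\E\,\Delta_B(a_B,\zeta).
\]

It remains to average $\alpha$ over the coins $\xi_P\in\{0,1\}$ of Step 6. Take $\tilde z$ from Lemma \ref{light} with a constant label, independently of these coins. Since $\E[\tau\xi_P]=w(P)$, replacing $\zeta$ by the kept values of $\tilde z$ changes the mean of $\sum_B\Delta_B$ by at most $C/\lambda$.

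Given $\mathbf a$, the variables $\tau\xi_Pf_P(\tilde z_P)$ of a cell are independent and bounded by $\tau$. Their means are $w(P)\theta_{P,a_B}(f_P)$, and their variances sum to at most $2\tau W$. Bernstein's inequality and $\log(2|\mathcal F|)\le2\lambda^5$ bound the mean of $\Delta_B$ by
\[
C\big(\sqrt{\tau W\lambda^5}+\tau\lambda^5\big)\le CW/\lambda .
\]
There are at most $28/W$ cells, so $\E\,\alpha\le C/\lambda$.

\subsection{Undoing the Tables}

Suppose that Step 6 did not abort. Sums now run over all kept pieces, whose new weights $w'_P$ lie in $[\tau,2W]$ and sum to at most $3$. The decoder draws each $z_P$ independently from $\law(z_P\mid\phi_P)$. This kernel does not increase transport distances. By the triangle inequality and Lemma \ref{marton}, applied with $Y=(y,\phi)$, it suffices to bound $\sum_Pw'_P\sqrt{\delta_P}$ for every label $y$. Here $\phi=(\phi_P)_P$ and, with $Z$ the union of the kept pieces,
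\[
\sum_P\delta_P=\sum_PH(P\mid\phi_P)-H(Z\mid\phi,y).
\]

Let $O_P$ be the union of the other kept pieces in the cell $B$ of $P$. Lemma \ref{tc} and the subadditivity of $H(\phi)$ over the blocks give
\begin{align*}
H(Z\mid\phi)=H(Z)-H(\phi)&\ge\sum_iH\big(Z\cap S_i\mid(\phi_P)_{P\subset S_i}\big)-\Gamma\\
&\ge\sum_PH(P\mid\phi_P,C_B,O_P)-\Gamma .
\end{align*}
Since $\phi_P$ is a function of $z_P$, and a cell keeps at most $3\lambda^7$ pieces, Lemma \ref{loc} gives
\[
I(P;C_B,O_P\mid\phi_P)\le I(P;C_B\mid\phi_P)+I(P;O_P\mid C_B)\le49\eta\lambda^7 .
\]
There are at most $3/\tau$ kept pieces, and $\sum_P(w'_P)^2\le6W$. By the Cauchy--Schwarz inequality,
\[
\Big(\sum_Pw'_P\sqrt{\delta_P}\Big)^2\le6W\Big(\frac{147\,\eta\lambda^7}{\tau}+\frac{4\lambda}{U}+1\Big)\le\frac C{\lambda^2}.
\]
This decoder is thus $C/\lambda$-faithful. Composing the three decoders proves Proposition \ref{dec}. \qed

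\section{Proof of Theorem \ref{main}}

\paragraph{The ideal algorithm.} The first layer has congestion $0$ and total weight $1$. Reading its values as a signal is a $1/\lambda$-faithful decoder. At most $\log_2d\le\epsilon^2\lambda/C_0$ further layers are computed.

Unless the algorithm aborts, each layer adds at most $28/\lambda$ to the total weight. By Proposition \ref{cong}, it adds at most $\lambda^{42}$ to the congestion. By induction, all layers are regular. By Bernstein's inequality, a given cell causes an abort with probability at most $\exp(-c\lambda^5)$. There are at most $d\log_2d$ cells in all, so the probability of an abort is at most $\epsilon/4$.

By Proposition \ref{dec}, the composed decoder is $\alpha$-faithful with
\begin{equation}\label{total}
\E[\alpha\,1_{\mathrm{no\ abort}}]\le C\log d/\lambda\le\epsilon^2/16 .
\end{equation}
The last layer has weights larger than $\lambda^{-87}/2$. It thus has at most $4\lambda^{87}$ coefficients, and is written with at most $\lambda^{91}$ bits.

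\paragraph{Complexity.} Step 1 enumerates at most $d^{O(M+s+k)}$ triples $(S,X,T)$. Step 2 enumerates at most $(7\lambda^{18}+1)^M$ families per block. Every law consulted has at most $A^{M+k}$ values. Since $\log d\le\lambda$, the numbers of laws, comparisons and operations are all bounded by some $\mathcal N=\exp(\lambda^{O(1)})$.

\paragraph{Empirical laws.} Run the algorithm with empirical frequencies, using the same thresholds and coins as the ideal run. It stops if a search fails. The choices of the ideal run do not depend on the training set. For any prescribed $\gamma=\exp(-\lambda^{O(1)})$, a training set of size $\exp(\lambda^{O(1)})$ estimates each law consulted in that run, and the law of its last layer, with expected total variation error at most $\gamma^2/(\mathcal N+1)$. All these laws are then within $\gamma$ with probability at least $1-\gamma$.

Each compared quantity is a probability, a conditional mutual information, or a distance between laws conditioned on events of probability at least $\theta_0=e^{-\lambda}A^{-M}$. It is therefore estimated within $\gamma'=\exp(\lambda^{O(1)})\sqrt\gamma$, where the first factor does not depend on $\gamma$. Each threshold is uniform on an interval of length at least $\theta_0$. The probability that some ideal quantity falls within $\gamma'$ of its threshold is at most $2\mathcal N\gamma'/\theta_0$. For a suitable $\gamma=\exp(-\lambda^{O(1)})$, with probability at least $1-\epsilon/4$, all estimates are within $\gamma$ and the two runs build the same encoder.

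The decoders are built from empirical versions of $\theta_{P,a}$ and $\law(z_P\mid\phi_P)$, defined arbitrarily on unobserved conditions. We analyze them along the ideal run, where the empirical $\theta_{P,a}$ of a layer are independent of its subsampling coins. If two joint laws are within $t$ in total variation, then their conditional laws are within $2t$ on average. Using the empirical laws as targets in Lemma \ref{marton} thus adds $O(\gamma)$ to each expected mismatch probability. The rest of Appendix C holds for arbitrary target laws. The bound (\ref{total}) therefore holds with $\epsilon^2/8$ in place of $\epsilon^2/16$. Numerical errors of size $\gamma$ are absorbed in the same way.

By Markov's inequality, the probability of no abort and $\alpha>\epsilon/2$ is at most $\epsilon/4$. Hence, with probability at least $1-\epsilon$, the output decoder is $\epsilon/2$-faithful, and the empirical law $\pi$ of $\Phi x$ is within $\gamma\le\epsilon/2$ of its true law in total variation. Proposition \ref{suff} gives both inequalities of the theorem. \qed

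\end{document}
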